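# Average-case hardness of the most probable annotation problem on the output of a fixed HMM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brejová, Brown and Vinař constructed a fixed hidden Markov model (HMM) for which finding the most probable annotation is NP-hard. Their hard inputs encode Boolean formulas, while in applications the input is assumed to be a sample from the model. We show that this assumption does not remove the difficulty. We construct a fixed HMM, with two symbols, two labels and only positive probabilities, whose own output can be decoded efficiently on average if and only if all of NP is easy on average. We also construct a fixed topology, not strongly connected, that is at least as hard for every choice of positive rational transition probabilities. Both results hold even if the answer may differ from an optimal annotation in a small constant fraction of positions. If one-way functions exist, there are models of both kinds on whose output every polynomial-time decoder succeeds with only negligible probability.

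*Keywords:* Hidden Markov models; Sequence annotation; Average-case complexity; One-way functions

## 1. Introduction

We study the most probable annotation problem when the sequence is generated by the HMM that is used to annotate it. We show that for suitable fixed models, this problem is as hard on average as any problem in NP.

When several states of an HMM share a label, the probability of an annotation is a sum over many state paths. Brejová, Brown and Vinař [5] proved that maximizing this sum is NP-hard for one particular HMM. Their theorem leaves open whether the difficulty arises on the sequences for which a model is intended, and there are several reasons to hope that it does not. The hard sequences are encodings of formulas, and need not resemble the output of the model. Many models forget their past exponentially fast, which suggests that a random sequence can be decoded piece by piece. The reduction needs exactly tuned probabilities, whereas real probabilities come from training. Finally, a user would often accept an annotation that agrees with an optimal one in most positions.

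We give two constructions. The first is an HMM whose transition probabilities are all positive, and can be arbitrarily close to uniform. It generates uniformly random binary sequences. Decoding these sequences is easy on average exactly when every problem in NP is easy on average under every efficiently samplable distribution.

The second construction needs no tuning. It is a single topology whose output is at least as hard to decode, whatever positive rational probabilities are placed on its transitions. Here the reduction controls neither the parameters nor the distribution of the input. Our main tool is a way to multiply prescribed integer matrices exactly, using a graph with unknown edge weights.

In both constructions it is also hard to come within a small constant fraction of positions of an optimal annotation. If one-way functions exist, the models can be chosen to be hard on almost every sequence they generate.

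The models are large and artificial, and the second one has transient states. As in any hardness proof for a fixed HMM, the competing annotations have nearly equal probabilities (see Section 2).

## 2. Background and related work

An HMM consists of a finite set of states, an initial distribution, transition and emission probabilities, and a label for each state. All probabilities are rational. The model runs for $n$ steps and may stop in any state. For a sequence $x$ and an *annotation* $L$, both of length $n$, let $\Pr(x,L)$ be the probability that the model emits $x$ along a path whose labels spell $L$. A *most probable annotation* of $x$ maximizes $\Pr(x,L)$. The *output* of the model is the random sequence $x$. The *topology* specifies the states, their labels, and which probabilities are non-zero.

**Definition 1** *(Close annotations).* An annotation of a sequence of length $n$ is *$\gamma$-close* if it differs from some most probable annotation in at most $\gamma n$ positions.

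**Definition 2** *(Easy on average).* A problem with input distributions $D_1,D_2,\dots$ is *easy on average* if some randomized algorithm, given $n$, $\delta>0$ and an input drawn from $D_n$, runs in time polynomial in $n/\delta$ and is correct with probability at least $1-\delta$. The probability is over both the input and the algorithm. *NP is easy on average* if this holds for every language in NP and all distributions samplable in polynomial time.

The last condition is written $(\mathrm{NP},\mathrm{PSamp})\subseteq\mathrm{HeurBPP}$ in the survey [4]. It fails if one-way functions exist.

By a *relation* we mean a set of pairs $(z,y)$ of binary strings that is decidable in polynomial time, with $|y|$ bounded by a polynomial in $|z|$. We call $y$ a *witness* for $z$. The *search problem* is to output a witness whenever one exists. A relation is *length-preserving* if $|y|=|z|$ for all its pairs. We use two known theorems.

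**Theorem 3** *(Ben-David et al. [1], Impagliazzo and Levin [10]; see [4]). NP is easy on average if and only if the search problem of every relation is easy on average under the uniform distribution.*

**Theorem 4** *(Rompel [18], with [17]; see also [9]). If one-way functions exist, there are a polynomial $p$ and a polynomial-time computable family of functions $\phi_e:\{0,1\}^{2m}\to\{0,1\}^m$, indexed by $e\in\{0,1\}^{p(m)}$, with the following property. Given uniformly random $e$ and $v$, every randomized polynomial-time algorithm has negligible probability of finding $v'\ne v$ with $\phi_e(v')=\phi_e(v)$.*

Here *negligible* means eventually smaller than every inverse polynomial.

Earlier hardness results for annotation concern the worst case. Lyngsø and Pedersen [15] treated HMMs given in the input, and Casacuberta and de la Higuera [6] treated related models. Fixed HMMs were considered in [5] and, for other decoding criteria, by Nánási, Vinař and Brejová [16].

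On the positive side, de Campos [7] gave a fully polynomial approximation scheme for the corresponding problem in Bayesian networks with bounded treewidth and bounded domains. It applies to every fixed HMM. Thus the *probability* of the best annotation can always be approximated, which is why Definition 1 measures distance between annotations instead.

Problems complete for average-case NP include versions of tiling [13], Post correspondence [8] and matrix transformation [2]. Livne [14] showed that natural NP-complete problems become complete on average under specially designed distributions. In our setting the distribution is dictated by the model. We know of no previous average-case hardness result for annotation.

We borrow several techniques. Testing equality by subtracting a square is the central device of [5], and also appears in work on probabilistic automata [3]. The passage from integer matrices to positive and stochastic ones follows Turakainen [19]. We obtain unbiased bits by von Neumann's method [20], and protect witnesses by error-correcting codes as in [12].

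## 3. Decoding the output of an HMM is hard on average

### *3.1. Worst-case hardness is not enough*

**Proposition 5.** *Suppose that some state of a fixed HMM is reachable from every state, and can emit a symbol that no other state emits. Then finding a most probable annotation of the output is easy on average.*

**Proof.** The state is known at each occurrence of this symbol. These occurrences therefore cut $x$ into pieces that can be annotated independently. From any state, the symbol appears within a bounded number of steps with probability bounded away from zero. With probability at least $1-\delta$, all pieces thus have length $O(\log(n/\delta))$, and we can try every annotation of each piece. □

For example, take the HMM of [5], halve all its transition probabilities, and send the remaining probability to a new state that emits a new symbol and restarts the model. The result is still NP-hard to decode, but it is easy on average. A model that is hard on average must carry information across long stretches of its own random output.

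### *3.2. Main results*

**Theorem 6** *(Positive probabilities). There are a constant $\gamma>0$ and an HMM $H$ with two symbols, two labels, positive initial, transition and emission probabilities, and uniformly distributed output, for which the following are equivalent:*

1. *NP is easy on average.*
2. *Finding a most probable annotation of the output of $H$ is easy on average.*
3. *Finding a $\gamma$-close annotation of the output of $H$ is easy on average.*

**Theorem 7** *(Arbitrary probabilities). There is a topology with two symbols, two labels, one start state and one possible symbol per state, with the following property. For every choice of positive rational probabilities on its transitions, there is $\gamma>0$ such that, if finding a $\gamma$-close annotation of the output is easy on average, then NP is easy on average.*

**Theorem 8** *(Almost all sequences). Suppose that one-way functions exist. Then there are an HMM of the form in Theorem 6 and a constant $\gamma>0$ such that every randomized polynomial-time algorithm finds a $\gamma$-close annotation of its output with negligible probability. There is also a topology of the form in Theorem 7 for which this holds under every choice of positive rational transition probabilities, with $\gamma$ depending on the choice.*

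The proofs rest on the following property. It says that a typical output contains a random instance of a search problem, and that a good annotation solves this instance.

**Definition 9** *(Carrying a relation).* An HMM *carries* a length-preserving relation $R$ if there are $\gamma>0$, a polynomial-time computable length $\ell(n)$ with $n^{\Omega(1)}\le\ell(n)\le n$, and two algorithms running in time polynomial in $n$, such that for all large $n$:

- The randomized *embedding* maps $z\in\{0,1\}^{\ell(n)}$ to a sequence $x$ of length $n$. If $z$ is uniform, then $x$ is within statistical distance $2^{-n}$ of the output of the HMM.
- If $z$ has a witness, then except with probability $2^{-\Omega(n)}$ over $x$, the *extraction* computes a witness for $z$ from $x$ and any $\gamma$-close annotation of $x$.

**Lemma 10.** *Every length-preserving relation $R$ is carried by an HMM of the form in Theorem 6. If the search problem of $R$ is easy on average under the uniform distribution, then finding a most probable annotation of the output of this HMM is easy on average.*

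**Lemma 11.** *For every length-preserving relation $R$, there is a topology of the form in Theorem 7 that carries $R$ under every choice of positive rational transition probabilities.*

We prove these lemmas in Sections 5 and 6. First we derive the theorems.

**Proof of Theorems 6 and 7.** Let $\langle i\rangle$ be a prefix-free encoding of integers by $2\log_2 i+O(1)$ bits. Define a length-preserving relation $R$ as follows. A pair $(z,y)$ is in $R$ if $z$ begins with $\langle i\rangle\langle m\rangle v$, where $|v|=m$, and the $i$th Turing machine accepts $(v,y)$ within $|z|$ steps. Take a model carrying $R$ from Lemma 10 or 11, and suppose that finding a $\gamma$-close annotation of its output is easy on average.

Let $R'$ be any relation. Fix a machine $i$ that accepts $(v,y)$, in time polynomial in $|v|$, exactly when $y$ begins with a prefix-free encoding of an $R'$-witness for $v$. Given a uniform $v\in\{0,1\}^m$ and $\delta$, choose $n$ to be a sufficiently large polynomial in $m/\delta$. Pad $\langle i\rangle\langle m\rangle v$ with random bits to a string $z$ of length $\ell(n)$. Then $z$ has a witness if $v$ does, and any witness for $z$ yields one for $v$.

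The string $z$ is uniform, conditioned on an event of probability $1/q$, where $q=O(m^2)$. Embed $z$, decode with error parameter $\delta/(2q)$, and extract. The probability of missing an existing witness is at most
$$q\left(\frac{\delta}{2q}+2^{-n}\right)+2^{-\Omega(n)}\le\delta .$$
By Theorem 3, NP is easy on average.

This proves Theorem 7 and the implication from 3 to 1 in Theorem 6. The implication from 1 to 2 follows from Theorem 3 and Lemma 10, and 2 implies 3. □

**Proof of Theorem 8.** Take the family of Theorem 4. For $|z|=\ell$, put $m=\lfloor\ell^c\rfloor$, where the rational $c>0$ is so small that $p(m)+2m\le\lfloor\sqrt\ell\rfloor$ for large $\ell$. Divide $z$ into groups of $\lfloor\sqrt\ell\rfloor$ bits. The parities of the first $p(m)+2m$ groups define a pair $(e,v)$. Let $y\in\{0,1\}^\ell$ be a witness if its first $2m$ bits form a string $v'\neq v$ with $\phi_e(v')=\phi_e(v)$. At most $2^m$ strings $v$ have no such $v'$, so a uniform $z$ has a witness with probability at least $1-2^{-m}$.

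Take a model carrying this relation. Suppose that a decoder succeeds with inverse polynomial probability for infinitely many $n$. Given a random pair $(e,v)$, choose $n$ at random among the polynomially many lengths that lead to this value of $m$, if there are any. Choose $z$ uniformly among the strings with parities $(e,v)$, and then embed, decode and extract. Since $z$ is uniform, this finds $v'$ with inverse polynomial probability for infinitely many $m$, contradicting Theorem 4. □

## 4. Rewarding correct computations

Both constructions use a scoring system. It reads *data bits* $d_1\dots d_N$, which will come from the sequence, and *choices* $u_1\dots u_N$, which will come from the annotation. An HMM does not know when its sequence will end. We therefore score every prefix, and arrange that all these scores can be maximized simultaneously.

For a fixed integer $k$ and a power of two $\ell$, the *window of $\ell$* consists of positions $\ell^k+1,\dots,2\ell^k$. Its first $\ell$ data bits form the *instance* $z_\ell$.

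**Lemma 12** *(Scores). For every length-preserving relation $R$, there are a finite alphabet $\Gamma$, constants $k$, $\ell_0$ and $\varepsilon_0>0$, positive integer matrices $M_{d,u}$ for $d\in\{0,1\}$ and $u\in\Gamma$, and unit vectors $\alpha,\beta$, such that for every $d\in\{0,1\}^N$ the scores*
$$g_t(u)=\alpha M_{d_1,u_1}\cdots M_{d_t,u_t}\beta\qquad(1\le t\le N)$$
*have the following properties.*

*(a) There is $u^*\in\Gamma^N$ with $g_t(u)\le g_t(u^*)$ for all $u$ and $t$. It can be computed in polynomial time, given a witness for each instance that has one.*

*(b) Let $\ell\ge\ell_0$ be a power of two, and let $t=2\ell^k\le N$. Suppose that $z_\ell$ has a witness and that $g_t(u)=g_t(u^*)$. Then a witness can be computed in polynomial time from $d$ and any word that differs from $u$ in at most $\varepsilon_0\ell^k$ positions.*

**Proof.** Fix a binary code that encodes $\ell$ bits by $c\ell$ bits and corrects a fraction $\varepsilon_0>0$ of errors, with encoding and decoding in polynomial time [11]. By padding, we may take the constant $c$ to be a power of two.

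*The machine.* Consider a deterministic one-tape machine confined to $w$ cells. Its tape has a data track and a guess track, each holding $w$ bits that are never changed. The machine checks two conditions:

- $w=\ell^\kappa$ for a power of two $\ell$, where $\kappa$ is a constant.
- The guess track consists of repetitions of the codeword of a witness for the first $\ell$ bits of the data track.

If both hold, it enters an accepting configuration and stays there. If it runs out of space, it rejects. Finding $\ell$ takes $O(w\log w)$ steps, checking one codeword takes $\ell^{O(1)}$ steps, and checking the repetitions takes $O(w\ell)$ steps. For suitable $\kappa$ and all $\ell\ge\ell_0$, the machine thus has enough space and finishes within $w^2$ steps. Put $k=3\kappa$. The windows are then disjoint.

*Records.* A *record* is a word divided into rows, whose $i$th row contains two configurations $C_i$ and $C'_i$ of equal length, one above the other. Each symbol has flags telling whether it begins the record, ends a row, lies in the first row, and lies in the last row. Let $\Gamma$ consist of these symbols and a blank.

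A record with $r$ rows is *well formed* if its flags are correct, each $C'_i$ is the successor of $C_i$, the configuration $C'_r$ is accepting, and $C_1$ is an initial configuration whose data track equals the data bits at the same positions. A finite automaton can check these conditions. For a prefix of length $t$, let $\chi=1$ if it ends with a well-formed record, and $\chi=0$ otherwise.

For that record, let $w=|C_1|$. Let $X$ and $Y$ be the numbers represented by $C'_1\dots C'_{r-1}$ and $C_2\dots C_r$ in a fixed base. Here each tape cell, together with its end-of-row flag, is a non-zero digit. Define
$$s_t=\chi\cdot\Bigl(1-2\bigl[(X-Y)^2+(r-w^2)^2+(t-2w^3)^2\bigr]\Bigr).\tag{1}$$

We have $s_t\le0$ unless $\chi=1$ and all three squares vanish, in which case $s_t=1$ and we call the record *correct*. The equation $X=Y$ says that $C'_i=C_{i+1}$ for all $i<r$. A correct record is therefore an accepting computation with $w^2$ rows of width $w$, ending at position $2w^3$. It fills exactly the window of some $\ell$, and its guess track repeats the codeword of a witness for $z_\ell$ throughout the window. Conversely, for $\ell\ge\ell_0$, every witness for $z_\ell$ gives a correct record.

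Let $u^*$ contain a correct record in every complete window that admits one, and blanks elsewhere. Its score $s_t$ is $1$ whenever any word achieves $1$, and is $0$ otherwise. The finitely many windows with $\ell<\ell_0$ can be handled by exhaustive search. This proves (a) for $s_t$.

In the situation of (b), the word $u$ has a correct record in the window of $\ell$. After at most $\varepsilon_0\ell^k$ changes, some copy of the codeword has at most a fraction $\varepsilon_0$ of errors. We decode every copy and test the results with $R$. This proves (b) for $s_t$.

*Matrices.* Consider the functions on words that are given by a row vector, one integer matrix per symbol, and a column vector. This class contains the constants and the indicator functions of regular languages. It is closed under integer linear combinations, by direct sums, and under products, by Kronecker products. Each of $X,Y,r,w,t$ is updated by an affine map that depends only on the current symbol, where the first four are reset when a record begins. Each is therefore given by $2\times2$ matrices. Hence $s_t$ is in the class. After adding an initial and a final coordinate, it is a single entry of the matrix product.

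Finally, replace each matrix $A$ by
$$\hat A=\begin{pmatrix}0&0&0\\-A\mathbf 1&A&0\\ \mathbf 1^{T}A\mathbf 1&-\mathbf 1^{T}A&0\end{pmatrix},$$
where $\mathbf 1$ is the all-ones vector. The middle blocks multiply as before, and $\hat AJ=J\hat A=0$ for the all-ones matrix $J$. For a large integer $a$, the matrices $\hat A+aJ$ are positive, and a product of $t$ of them equals $\prod\hat A+(aJ)^t$. Its designated entry $g_t$ differs from $s_t$ by a number depending only on $t$, so (a) and (b) are preserved. □

## 5. A hard HMM with positive probabilities

We now build a model in which the scores slightly bias labels that are otherwise fair coin flips.

**Proof of Lemma 10.** Fix a map from $\{0,1\}^r$ onto $\Gamma$, and divide the positions into blocks of length $r+1$. The first symbol of block $t$ is the data bit $d_t$. The first $r$ labels of the block give the choice $u_t$, and its last label $\lambda$ gives a sign $\sigma_t=(-1)^\lambda$.

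Combine the matrices of Lemma 12 with a finite automaton that stores the current block. This gives integer matrices $A_{x,\lambda}$, indexed by a symbol and a label, and vectors $\alpha',\beta'$. Their value on a prefix is $g_t(u)$ if the prefix has length $(r+1)t-1$, and is $0$ at all other lengths. For a rational $\eta>0$, define
$$B_{x,\lambda}=\begin{pmatrix}1&0\\(-1)^\lambda\eta\beta'&\eta A_{x,\lambda}\end{pmatrix}.$$
Multiply the row vector $(1,\eta\alpha')$ by these matrices along a sequence $x$ and an annotation $L$. With $N=\lfloor n/(r+1)\rfloor$, the first coordinate of the result is
$$Z(x,L)=1+\sum_{t=1}^{N}\sigma_t\,\eta^{(r+1)t+1}g_t(u).\tag{2}$$

Let $m$ be the dimension of these matrices. Choose an invertible rational matrix $S$ whose first column is $\mathbf 1$ and whose other columns each sum to zero. Then the first row of $S^{-1}$ is $\mathbf 1^T/m$, and $S^{-1}\mathbf 1$ is the first unit vector. Put
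$$P_{x,\lambda}=\tfrac14SB_{x,\lambda}S^{-1},\qquad\pi=(1,\eta\alpha')S^{-1}.$$
It follows that
$$\pi\mathbf 1=1,\qquad(P_{x,0}+P_{x,1})\mathbf 1=\tfrac12\mathbf 1,\qquad\pi P_{x_1,\lambda_1}\cdots P_{x_n,\lambda_n}\mathbf 1=4^{-n}Z(x,L).\tag{3}$$

Let $P'_{y,\lambda}=(3P_{y,\lambda}-P_{1-y,\lambda})/2$. As $\eta\to0$, all entries of $P_{x,\lambda}$ and $P'_{y,\lambda}$ tend to $1/(4m)$, and those of $\pi$ tend to $1/m$. Fix $\eta$ so that they are all positive.

The HMM has states $(q,y,\lambda)$, where $1\le q\le m$ and $y,\lambda\in\{0,1\}$. Such a state has label $\lambda$. It emits $y$ with probability $3/4$ and $1-y$ with probability $1/4$. The transition from any state $(q,\cdot,\cdot)$ to $(q',y,\lambda)$ has probability $P'_{y,\lambda}(q,q')$, and the initial probability of $(q',y,\lambda)$ is $(\pi P'_{y,\lambda})(q')$. By (3), these are probability distributions. Since
$$\tfrac34P'_{x,\lambda}+\tfrac14P'_{1-x,\lambda}=P_{x,\lambda},$$
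we obtain $\Pr(x,L)=4^{-n}Z(x,L)$. By (3) again, every sequence has probability $2^{-n}$.

The scores are positive, so Lemma 12(a) shows that all terms of (2) can be maximized together. Thus, for every $x$, an annotation is most probable exactly when $\sigma_t=1$ and $g_t(u)=g_t(u^*)$ for all $t\le N$.

Let $\ell=\ell(n)$ be the largest power of two with $2\ell^k\le N$. Then $\ell^k=\Omega(n)$, so we can choose $\gamma>0$ with $\gamma n\le\varepsilon_0\ell^k$ for large $n$. The embedding writes $z$ in the positions of $z_\ell$ and fills the rest of $x$ with random bits. The extraction is given by Lemma 12(b).

Finally, suppose that the search problem of $R$ is easy on average under the uniform distribution. The output contains at most $n$ instances, each of them uniform. We solve each with error parameter $\delta/n$, and construct $u^*$ by Lemma 12(a). This gives a most probable annotation with probability at least $1-\delta$. □

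The labels of this model say very little about the sequence. However, the same difficulty can be placed inside an informative model by changing a small fraction of its labels.

**Corollary 13.** *Suppose that one-way functions exist. Let $A$ be an HMM with at least two symbols, at least two labels and positive emission probabilities, and let $j\ge1$. There is an HMM that runs $A$, redraws only the labels at positions divisible by $j$, and has the hardness property of Theorem 8. In particular, it generates the same distribution of sequences as $A$.*

**Proof.** Let $H$ be the model of Lemma 10 for the relation used in Theorem 8. Map the symbols of $A$ onto $\{0,1\}$, and call two of its labels $0$ and $1$. By (3), the vector $\pi$ and the matrices $2P_{x,\lambda}$ describe a finite-state random process that reads bits and writes labels. Use it to redraw every $j$th label, feeding it the bit at that position. The combined process is an HMM whose states record the states of both parts, the position modulo $j$, and the current symbol and label.

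The probability of an annotation is the product of a factor for the unchanged positions and a factor for the redrawn ones. A most probable annotation therefore restricts to a most probable annotation for $H$. For large $n$, a $\gamma/(2j)$-close annotation restricts to a $\gamma$-close one.

To embed a pair $(e,v)$, first sample a state path of $A$. Given the path, the bits are independent, and each takes both values with probability at least some constant $\rho>0$. The parities that define $(e,v)$ are thus independent, with bias at most $(1-2\rho)^{\lfloor\sqrt\ell\rfloor}$. Resample the symbols of each group, at most $n$ times, until its parity is the required one. For uniform $(e,v)$, the result is at negligible distance from the output of $A$. The rest of the proof of Theorem 8 is unchanged. □

## 6. A topology that is hard for every choice of probabilities

The model of Section 5 depends on exact cancellations between its probabilities. We now obtain the necessary equalities from the topology alone, using the fact that two walks have the same weight if they use the same edges in a different order.

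The topology has two parts. The *generator* produces almost all of the output, and gives exactly the same probability to many annotations of it. The *evaluator* offers a second explanation of the same output, which breaks these ties according to the scores.

It is convenient to put symbols and labels on the edges of a directed multigraph, and to allow any finite set of symbols. Such a graph is converted to a topology as follows. Give the symbols distinct binary codewords of equal length. Each vertex becomes a state that emits $0$ and has label $0$. Each edge becomes a chain of states that emits its codeword. The last state of the chain has the label of the edge, and the others have label $0$. Transitions within a chain are forced, so choosing transition probabilities means choosing probabilities for the edges out of each vertex. A sequence of length $n$ may end inside an edge, and this incomplete edge contributes only labels $0$.

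### *6.1. Exact matrix multiplication with unknown weights*

The *weight* of a walk is the product of the weights of its edges.

**Lemma 14** *(Simulation). Let $\Delta$ be a finite set of letters, and let $F_{c,\lambda}$, for $c\in\Delta$ and $\lambda\in\{0,1\}$, be non-negative integer $m\times m$ matrices. There is a graph with distinguished vertices $p_1,\dots,p_m$, and for each letter $c$ there are a word of symbols $h(c)$ and distinct words of labels $h(c,0)$ and $h(c,1)$, such that:*

*(a) The words $h(c)$ begin with distinct symbols. A walk from some $p_i$ that spells a prefix of $h(c)$ is labeled by a prefix of $h(c,0)$ or $h(c,1)$. If it spells all of $h(c)$, it ends at some $p_j$.*

*(b) For every choice of positive edge weights, there are positive numbers $\mu_c$ and $\omega_1,\dots,\omega_m$ such that the walks from $p_i$ to $p_j$ with symbols $h(c)$ and labels $h(c,\lambda)$ have total weight*
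$$\mu_c\,\omega_i\,F_{c,\lambda}(i,j)\,\omega_j^{-1}.\tag{4}$$

In a product of such matrices, the interior factors $\omega_i$ cancel, and the factors $\mu_c$ do not depend on the annotation.

**Proof.** The graph has a set $Q$ of vertices called *registers*. It consists of a hub and two banks $X$ and $Y$, each with $2m+1$ registers indexed modulo $2m+1$. Put $p_i=X_i$. The *content* of a register is the total weight of the walks that have reached it with the symbols and labels read so far.

We regard $h(c)$ as a program that acts on the contents. Each basic instruction has its own symbol and its own edges, which are reused whenever the instruction occurs. Edges have label $0$ unless stated otherwise.

*Clearing.* To clear all registers outside a non-empty set $S$, put a directed cycle through $S$ and repeat its symbol $|S|$ times. A walk starting in $S$ goes once around the cycle and returns to its register. All these walks have the same weight, and walks starting outside $S$ cannot continue. Up to a common factor, the contents of $S$ are therefore unchanged.

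*Adding.* To add register $p$ to register $q$, put a cycle through all of $Q$. With the same symbol, put a detour of exactly $|Q|$ edges from $p$ to $q$ through new vertices. Repeat the symbol $|Q|$ times, and then apply the clearing instruction with $S=Q$. This removes walks that are still inside the detour. A surviving walk has either gone around the cycle or taken the whole detour. Up to a common factor, the instruction thus adds a positive multiple of the content of $p$ to that of $q$, and changes nothing else.

These common factors depend only on the instruction, and we omit them until the end of the proof.

*Transfers.* Let $\omega_p$ be the multiple that arises in adding $p$ to the hub, and $\omega'_q$ the multiple that arises in adding the hub to $q$. Define the *value* of a bank register $p$ to be $\omega_p$ times its content. A *transfer* from $p$ to $q$ adds $p$ to the empty hub, adds the hub to $q$, and clears the hub. Its effect is
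$$\operatorname{value}(q)\leftarrow\operatorname{value}(q)+\tau_q\operatorname{value}(p),\qquad\tau_q=\omega_q\omega'_q.\tag{5}$$
The unknown factor now depends only on the destination. We will equalize it by sending every value to every destination in a bank.

*Multiplication.* Suppose that $X_1,\dots,X_{2m}$ hold a row vector $v$ of values, and that all other registers are empty. Let $W$ be a non-negative integer $2m\times2m$ matrix. For all $i,j$, perform $W(i,j)$ transfers from $X_i$ to $Y_{j+1}$, and then clear $X$. Now $Y_{j+1}$ holds $\tau_{Y_{j+1}}(vW)_j$, and one register of $Y$ is unused.

Advance each of the $2m$ values to the next register of $Y$, by a transfer followed by clearing its source. This can be done one value at a time, always moving into the currently unused register. Perform $2m$ such rounds. Counting its first arrival, the $j$th value has then entered every register of $Y$ exactly once, and it lies in $Y_j$. By (5), the bank holds
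$$\Bigl(\prod_{q\in Y}\tau_q\Bigr)\,vW.$$
The product is another common factor. Repeating the procedure from $Y$ to $X$ with the identity matrix returns the vector to $X$. We can therefore multiply by $W$ exactly.

*Reading a label.* The reading instruction has a cycle with label $0$ through $X_1,\dots,X_m$ and a cycle with label $1$ through $X_{m+1},\dots,X_{2m}$. Both use the same symbol, which is repeated $m$ times. The labels must then be $\lambda^m$ for some $\lambda$. The corresponding half of the vector is multiplied by the weight $\nu_\lambda$ of its cycle, and the other half is cleared.

The program $h(c)$ begins with a private copy of the clearing instruction for $S=Q$, which identifies $c$. It then multiplies by the matrices
$$\begin{pmatrix}I&I\\0&0\end{pmatrix},\qquad\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad\begin{pmatrix}F_{c,1}&0\\F_{c,0}&0\end{pmatrix},$$
with a reading instruction after the first and after the second.

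Start with values $(v,0)$. If the first reading has label $\lambda$, the exchange of halves forces the second to have label $1-\lambda$. This defines $h(c,\lambda)$, and the final values are $(vF_{c,\lambda},0)$ up to a common factor. The two readings contribute $\nu_0\nu_1$ in either case, so the total common factor $\mu_c$ does not depend on $\lambda$. Converting values back to contents, with $\omega_i=\omega_{p_i}$, gives (4). Since all weights are positive, no walk reaches an empty register, and (a) follows. □

### *6.2. The generator and the evaluator*

Fix $R$, take the scores of Lemma 12, and let $K=|\Gamma|\ge2$. We use the letters $\Delta=\{a,b_0,b_1,\#\}$.

The generator has one central vertex and five loops through it. Three loops spell the single letters $b_0$, $b_1$ and $\#$, with label $0$. The *short* loop spells $a^K$ with all labels $0$, and the *long* loop spells $a^{K+1}$ with all labels $1$. In the actual graph, a letter $c$ with label $\lambda$ is a path with symbols $h(c)$ and labels $h(c,\lambda)$. These words will be supplied by Lemma 14.

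The letters $\#$ divide a word into fields. A *cell* is a field that is closed by $\#$ and equals
$$b_0b_1a^{K^2+1}\qquad\text{or}\qquad b_1b_0a^{K^2+1}.$$
Its data bit is $0$ in the first case and $1$ in the second.

The equation $iK+j(K+1)=K^2+1$ forces $j\equiv1\pmod K$, so its only non-negative solution is $i=K-1$, $j=1$. The generator can therefore label a cell in exactly $K$ ways, which differ only in the position of the long loop. They have equal probabilities, whatever the parameters are. We identify these labelings with the elements of $\Gamma$, and assign a fixed element of $\Gamma$ to every other labeling of a cell. A labeled word with $N$ cells now determines data bits $d\in\{0,1\}^N$ and choices $u\in\Gamma^N$.

To define the evaluator, let the integer $C$ bound the row sums of all matrices $M_{d,u}$. Put $E=(2C)^2$ and
$$\widetilde M_{d,u}=\begin{pmatrix}M_{d,u}&M_{d,u}\beta\\0&E\end{pmatrix}.$$
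We call the last coordinate the *accumulator*. Starting from $(\alpha,0)$, after $N$ multiplications it equals
$$G(u)=\sum_{t=1}^NE^{N-t}g_t(u),\tag{6}$$
while the other coordinates sum to at most $C^N$.

Combine these matrices with a deterministic finite control. The control stores the current field and its labels, or notes that the field is too long to be a cell, and is reset by every $\#$. When a $\#$ closes a cell with data bit $d$ and choice $u$, we multiply by $\widetilde M_{d,u}$. At all other letters we multiply by the identity. This defines non-negative integer matrices $F_{c,\lambda}$, indexed by pairs of a control state and a coordinate. Every row belonging to the accumulator is non-zero. The evaluator is the graph given by Lemma 14 for these matrices, with $p_1$ representing the initial pair.

Finally, add a start vertex with two outgoing edges, one to $p_1$ and one to the central vertex of the generator. Both carry a new symbol START. From every vertex of the evaluator, add an edge to the start vertex with a new symbol ABORT. These edges have label $0$. No edge leaves the generator.

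**Lemma 15.** *For every choice of positive probabilities there is $N_0$ with the following property. Let $x$ be produced by a walk that enters the generator and completes $N\ge N_0$ cells there. Then the choices $u$ of every most probable annotation of $x$ satisfy $g_t(u)=g_t(u^*)$ for all $t\le N/2$.*

**Proof.** Every walk that spells $x$ is at the start vertex just before the last START. The parts before and after this point can be annotated independently, so we may discard the first part. The sequence then consists of START, complete words $h(c_1),\dots,h(c_j)$, and a remainder that is a proper prefix of some $h(c)$, possibly ending inside an edge.

Each walk that spells it stays in the generator or in the evaluator, apart from a possible incomplete ABORT edge at the end. We count the latter walks with the evaluator, and write
$$\Pr(x,L)=P_{\rm gen}(L)+P_{\rm ev}(L).$$
By Lemma 14(a) and the form of the generator, every annotation of positive probability consists, after START, of words $h(c_i,\lambda_i)$ followed by a prefix of some $h(c,\lambda)$.

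Let $L$ be most probable, with choices $u$. Obtain $L^*$ by giving the cells the generator's labelings for $u^*$, and changing nothing else. If $P_{\rm gen}(L)>0$, then reordering the loops within cells is a weight-preserving bijection between the generator's walks for $L$ and for $L^*$. In every case, therefore,
$$P_{\rm gen}(L^*)\ge P_{\rm gen}(L).$$

The two annotations agree after the last complete $\#$, so they lead to the same control state after $c_j$ and label the remainder identically. By (4) and (6),
$$P_{\rm ev}(L)=\mu\Bigl(\theta\,G(u)+\sum_q\theta_q\,y_q(u)\Bigr).$$
Here $y_q(u)$ are the coordinates other than the accumulator, and $\mu>0$ does not depend on the annotation. Each of $\theta$ and $\theta_q$ is the weight of reading the labeled remainder from the corresponding vertex $p_i$, divided by $\omega_i$. The same formula holds for $L^*$ and $u^*$, with the same coefficients.

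The accumulator rows of $F_{c,\lambda}$ are non-zero. From an accumulator vertex, the evaluator can thus read all of $h(c)$ with labels $h(c,\lambda)$, and hence also the remainder. So $\theta>0$. There are finitely many control states and labeled remainders, so $\theta\ge\theta_{\min}>0$ and $0\le\theta_q\le\theta_{\max}$ for constants that depend only on the probabilities.

Suppose that $g_t(u)<g_t(u^*)$ for some $t\le N/2$. The scores are integers and $u^*$ maximizes all of them, so $G(u^*)-G(u)\ge E^{N/2}=(2C)^N$. Consequently,
$$P_{\rm ev}(L^*)-P_{\rm ev}(L)\ge\mu\,C^N\bigl(2^N\theta_{\min}-\theta_{\max}\bigr).$$
This is positive for large $N$, contradicting the optimality of $L$. □

**Proof of Lemma 11.** Fix positive rational probabilities. From any vertex outside the generator, the walk can enter the generator within two edges. It therefore does so within $n/2$ steps, except with probability $2^{-\Omega(n)}$.

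From then on, it traverses independent loops of bounded length. Divide these loops into groups of $K+4$. Independently of the others, each group has constant positive probability of spelling $\#b_0b_1a^{K^2+1}\#$. By the Chernoff bound, there is a rational $\rho>0$ such that the walk completes at least $\rho n$ cells, except with probability $2^{-\Omega(n)}$. Call such a walk *good*.

Let $\ell=\ell(n)$ be the largest power of two with $4\ell^k\le\rho n$, and choose $\gamma>0$ with $\gamma n\le\varepsilon_0\ell^k$ for large $n$. The embedding samples a walk of $n$ steps, to within statistical distance $2^{-n}$. If the walk is good, it reorders the loops $b_0$ and $b_1$ in cells $\ell^k+1,\dots,\ell^k+\ell$ so that their data bits spell $z$. It outputs the sequence of the resulting walk.

Exchanging these two loops in a cell preserves the length, the probability and the goodness of a walk. Hence, given everything else about a good walk, these data bits are independent and unbiased. Replacing them by a uniform $z$ does not change the distribution.

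For a good walk, the window of $\ell$ ends at $2\ell^k\le N/2$. By Lemma 15, every most probable annotation attains the maximum score there. The cells can be located from $x$, and the choices read from a $\gamma$-close annotation differ from those of a most probable one in at most $\gamma n$ cells. If $z$ has a witness, Lemma 12(b) recovers one. □

## 7. Conclusion

Unless NP is easy on average, knowing that a sequence was generated by a given HMM is not enough to find its most probable annotation efficiently, or even to come close to it. This remains true for a model with only positive probabilities, and for one topology under every choice of positive rational transition probabilities. A general guarantee for exact decoding of typical sequences therefore needs more than rapid mixing alone or generic parameters alone.

Several questions remain. First, can the features of the two constructions be combined, giving a strongly connected topology that is hard on average for an open set of parameters? Our evaluator is exact only on the programs written by the generator, and in a strongly connected model it would also write malformed programs of its own.

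Second, both constructions depend on how the chain is started. Is there a hard model that starts in its stationary distribution?

Finally, our models contain the transition table of a Turing machine. It would be interesting to know how few states suffice, and whether any model used in bioinformatics is hard on its own output.

## References

[1] S. Ben-David, B. Chor, O. Goldreich, M. Luby, On the theory of average case complexity, J. Comput. System Sci. 44 (2) (1992) 193–219.

[2] A. Blass, Y. Gurevich, Matrix transformation is complete for the average case, SIAM J. Comput. 24 (1) (1995) 3–29.

[3] V.D. Blondel, V. Canterini, Undecidable problems for probabilistic automata of fixed dimension, Theory Comput. Syst. 36 (3) (2003) 231–245.

[4] A. Bogdanov, L. Trevisan, Average-case complexity, Found. Trends Theor. Comput. Sci. 2 (1) (2006) 1–106.

[5] B. Brejová, D.G. Brown, T. Vinař, The most probable annotation problem in HMMs and its application to bioinformatics, J. Comput. System Sci. 73 (2007) 1060–1077.

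[6] F. Casacuberta, C. de la Higuera, Computational complexity of problems on probabilistic grammars and transducers, in: ICGI 2000, Lecture Notes in Comput. Sci., vol. 1891, Springer, 2000, pp. 15–24.

[7] C.P. de Campos, New results for the MAP problem in Bayesian networks, arXiv:1007.3884, 2010.

[8] Y. Gurevich, Average case completeness, J. Comput. System Sci. 42 (3) (1991) 346–398.

[9] I. Haitner, T. Holenstein, O. Reingold, S. Vadhan, H. Wee, Universal one-way hash functions via inaccessible entropy, in: EUROCRYPT 2010, pp. 616–637.

[10] R. Impagliazzo, L.A. Levin, No better ways to generate hard NP instances than picking uniformly at random, in: FOCS 1990, pp. 812–821.

[11] J. Justesen, A class of constructive asymptotically good algebraic codes, IEEE Trans. Inform. Theory 18 (5) (1972) 652–656.

[12] R. Kumar, D. Sivakumar, Proofs, codes, and polynomial-time reducibilities, in: IEEE Conference on Computational Complexity, 1999, pp. 46–53.

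[13] L.A. Levin, Average case complete problems, SIAM J. Comput. 15 (1) (1986) 285–286.

[14] N. Livne, All natural NP-complete problems have average-case complete versions, Comput. Complexity 19 (4) (2010) 477–499.

[15] R.B. Lyngsø, C.N.S. Pedersen, The consensus string problem and the complexity of comparing hidden Markov models, J. Comput. System Sci. 65 (3) (2002) 545–569.

[16] M. Nánási, T. Vinař, B. Brejová, Sequence annotation with HMMs: New problems and their complexity, arXiv:1210.2587, 2012.

[17] M. Naor, M. Yung, Universal one-way hash functions and their cryptographic applications, in: STOC 1989, pp. 33–43.

[18] J. Rompel, One-way functions are necessary and sufficient for secure signatures, in: STOC 1990, pp. 387–394.

[19] P. Turakainen, Generalized automata and stochastic languages, Proc. Amer. Math. Soc. 21 (1969) 303–309.

[20] J. von Neumann, Various techniques used in connection with random digits, Nat. Bur. Standards Appl. Math. Ser. 12 (1951) 36–38.
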